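# Nearest Kronecker Products by Completing the Square

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be a real $m_1m_2$-by-$n_1n_2$ matrix. Van Loan and Pitsianis showed that $\|A-B\otimes C\|_F$ is minimized by a dominant singular pair of a rearrangement of $A$, and that several kinds of structure pass from $A$ to the optimal factors. We give short, self-contained proofs of these results. The principal simplification is in the hardest case, where $A$ is symmetric positive definite and the factors are square. One identity makes every optimal product symmetric and semidefinite, and one normal equation makes it definite. The argument applies to any number of square factors. For two factors, it also shows that the optimal product is unique.

## 1 Introduction

Fix $A\in\mathbb R^{m\times n}$, where $m=m_1m_2$ and $n=n_1n_2$. Our subject is the function

$$\phi_A(B,C)=\|A-B\otimes C\|_F^2,\qquad B\in\mathbb R^{m_1\times n_1},\quad C\in\mathbb R^{m_2\times n_2}.$$

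Call a pair $(B,C)$ *optimal* if it minimizes $\phi_A$. The main result of Van Loan and Pitsianis (1993) has two parts:

- An optimal pair can be read off from the singular value decomposition (SVD) of a rearrangement of $A$ (their Theorem 2.1 and Corollary 2.2).
- Optimal factors can be chosen to reflect bandedness, non-negativity, symmetry, or positive definiteness of $A$ (their Theorems 5.1, 5.3, 5.6, and 5.8). Except for non-negativity, these statements concern square factors. Bandedness is required of the blocks too, and a symmetric $A$ may need two skew-symmetric factors.

The definite case is what allows $B\otimes C$ to serve as a conjugate gradient preconditioner, and it has by far the longest proof. That proof first studies singular subspaces of the rearranged matrix to get factors that are both symmetric or both skew-symmetric. It excludes the second possibility with a real Schur form and a complex diagonalization. A further diagonalization then settles the signs of the eigenvalues.

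All three stages can be replaced by one identity. If $A$ is symmetric and $XX^T$, $YY^T$, and $XY^T$ have equal Frobenius norms, then

$$\|A-XX^T\|_F^2+\|A-YY^T\|_F^2-2\|A-XY^T\|_F^2=-2\operatorname{tr}\big((X-Y)^TA(X-Y)\big). \tag{1}$$

Indeed, when the left side is expanded, the squared norms cancel and leave

$$-2\operatorname{tr}(X^TAX)-2\operatorname{tr}(Y^TAY)+4\operatorname{tr}(X^TAY).$$

We shall write an optimal product as $XY^T$ in such a way that $XX^T$ and $YY^T$ are competing Kronecker products of the same norm. The left side of (1) is then non-negative, and for positive definite $A$ this forces $X=Y$.

In §2 we derive the SVD solution. That derivation was already short, and we claim no novelty for it or for the treatment of bands. In §3 we prove the four structure theorems. The definite case, §3.4, is independent of the other three. Our tools are the SVD, the Rayleigh quotient, and the usual product and transpose rules for "$\otimes$". We write $\langle P,Q\rangle=\operatorname{tr}(P^TQ)$, so that $\langle B\otimes C,B'\otimes C'\rangle=\langle B,B'\rangle\langle C,C'\rangle$.

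Several ideas below come from earlier work. The rearrangement and the normal equations are due to Van Loan and Pitsianis. Recent accounts that treat the rearrangement as an isometry include Wang, Li, and Lim (2026) and Noferini and Poloni (2026). Comparing a matrix $U\Sigma V^T$ with both $U\Sigma U^T$ and $V\Sigma V^T$ is a device from reflection positivity in quantum spin systems. See Kennedy, Lieb, and Shastry (1988), Lieb and Schupp (2000), and the proof by square roots in Wojtkiewicz, Pusz, and Stachura (2015).

The closest argument known to us is that of Watrous (2005). He uses the same comparison matrices to show that the induced Schatten norms of a completely positive map are attained at semidefinite matrices. Audenaert (2005) and Szarek (2006) give other proofs. These papers address a different question, but they yield a short route to the definite case:

1. Pass to the rearranged matrix and recognize it as a completely positive map (Choi 1975).
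2. Obtain a semidefinite maximizer. Watrous uses a Kraus representation, duality, and the Cauchy–Schwarz inequality for a triple sum. Szarek uses a norm inequality for semidefinite block matrices.
3. Return to the Kronecker problem and prove definiteness.

One can instead follow step 1 with the Perron–Frobenius theory of positive maps (Evans and Høegh-Krohn 1978). Our contribution is to make the comparison directly on $B\otimes C$. Step 1 then disappears and step 2 becomes the expansion (1). Because (1) is an equality, it describes every optimal pair with no extra work.

## 2 The Rank-1 Reduction

Partition $A$ into blocks $A_{ij}\in\mathbb R^{m_2\times n_2}$. The *rearrangement* $\tilde A=\mathcal R(A)$ is the $m_1n_1$-by-$m_2n_2$ matrix that holds entry $(k,l)$ of $A_{ij}$ in row $i+(j-1)m_1$ and column $k+(l-1)m_2$. Let $b=\operatorname{vec}(B)$ and $c=\operatorname{vec}(C)$ be the vectors of stacked columns.

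Entry $(k,l)$ of block $(i,j)$ of $B\otimes C$ is $b_{ij}c_{kl}$, so $\mathcal R(B\otimes C)=bc^T$. Since $\mathcal R$ only moves entries,

$$\|A-B\otimes C\|_F=\|\tilde A-bc^T\|_F. \tag{2}$$

**Theorem 2.1** *Let $\sigma_1$ be the largest singular value of $\tilde A$, with corresponding unit left and right singular vectors $u$ and $v$.*

*(a) For fixed $C\ne0$, the unique $B$ that minimizes $\phi_A(B,C)$ is given by $b=\tilde Ac/\|c\|_2^2$.*

*(b) The minimum of $\phi_A$ is $\|A\|_F^2-\sigma_1^2$, and it is attained at $b=\sigma_1u$, $c=v$.*

*(c) If $A\ne0$, then optimal factors are nonzero, and the matrices $C$ that occur in optimal pairs are exactly the nonzero members of the linear space*

$$\mathcal S=\{C:\ \tilde A^T\tilde Ac=\sigma_1^2c\}.$$

**Proof.** For $c\neq0$, expand (2) and complete the square:

$$\phi_A(B,C)=\|A\|_F^2-\frac{\|\tilde Ac\|_2^2}{\|c\|_2^2}+\|c\|_2^2\,\left\|b-\frac{\tilde Ac}{\|c\|_2^2}\right\|_2^2 .$$

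This gives (a). The Rayleigh quotient $\|\tilde Ac\|_2^2/\|c\|_2^2$ is at most $\sigma_1^2$, with equality exactly when $C\in\mathcal S$. A pair with a zero factor has $\phi_A=\|A\|_F^2$, which exceeds $\|A\|_F^2-\sigma_1^2$ unless $A=0$. Since $\tilde Av=\sigma_1u$, parts (b) and (c) follow. $\square$

## 3 Structured Matrices

Except in §3.2, we take $A\in\mathbb R^{n\times n}$ and square factors, so that $m_1=n_1$ and $m_2=n_2$.

### 3.1 Bandedness

A matrix has *bandwidth* $p$ if its $(i,j)$ entry vanishes whenever $|i-j|>p$.

**Theorem 3.1** *Let $A\ne0$ have bandwidth $pn_2$, and let every block $A_{ij}$ have bandwidth $q$. In any optimal pair, $B$ has bandwidth $p$ and $C$ has bandwidth $q$.*

**Proof.** By Theorem 2.1, $b$ is in the range of $\tilde A$ and $c$ is in the range of $\tilde A^T$. If $|i-j|>p$, then $A_{ij}=0$, so the row of $\tilde A$ belonging to $b_{ij}$ is zero and $b_{ij}=0$. If $|k-l|>q$, then the column of $\tilde A$ belonging to $c_{kl}$ is zero and $c_{kl}=0$. $\square$

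The assumption $A\ne0$ is tacit in the original statement. It is needed because for $A=0$ every pair $(0,C)$ is optimal.

### 3.2 Non-Negativity

The familiar device of taking absolute values in a variational problem makes an appeal to Perron–Frobenius theory unnecessary.

**Theorem 3.2** *If $A\in\mathbb R^{m\times n}$ has non-negative entries, then so do both factors of some optimal pair.*

**Proof.** If $a\ge0$ and $x$ is real, then $(a-|x|)^2\le(a-x)^2$. With absolute values taken entrywise, $|B\otimes C|=|B|\otimes|C|$. Hence $\phi_A(|B|,|C|)\le\phi_A(B,C)$, and we apply this to an optimal pair. $\square$

### 3.3 Symmetry

**Theorem 3.3** *If $A$ is symmetric, then in some optimal pair the factors are both symmetric or both skew-symmetric.*

**Proof.** The case $A=0$ is trivial. Otherwise, the equality $\phi_A(B^T,C^T)=\phi_A(B,C)$ and Theorem 2.1(c) show that $\mathcal S$ is closed under transposition. It therefore contains the symmetric and skew-symmetric parts of its members, and hence some $C\ne0$ with $C^T=\varepsilon C$, $\varepsilon=\pm1$. Let $(B,C)$ be optimal. Then

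$$\phi_A(\varepsilon B^T,C)=\phi_A(B^T,C^T)=\phi_A(B,C),$$

and the uniqueness in Theorem 2.1(a) gives $B^T=\varepsilon B$. $\square$

### 3.4 Positive Definiteness

If $A$ is symmetric positive definite, then summing $w^TAw$ over the columns $w$ of a matrix $W$ shows that

$$\langle A,WW^T\rangle=\operatorname{tr}(W^TAW)>0\qquad\text{for all }W\ne0. \tag{3}$$

The next proof applies this fact twice. From §2 it needs only that optimal pairs exist and have nonzero factors.

**Theorem 3.4** *Let $A$ be symmetric positive definite. For every optimal pair, either $B$ and $C$ or else $-B$ and $-C$ are both symmetric positive definite. In particular, $\phi_A$ has a minimizer with symmetric positive definite factors.*

**Proof.** Take SVDs $B=U_1\Sigma_1V_1^T$ and $C=U_2\Sigma_2V_2^T$, and set

$$X_i=U_i\Sigma_i^{1/2},\qquad Y_i=V_i\Sigma_i^{1/2},\qquad X=X_1\otimes X_2,\qquad Y=Y_1\otimes Y_2 .$$

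The three matrices

$$XY^T=B\otimes C,\qquad XX^T=X_1X_1^T\otimes X_2X_2^T,\qquad YY^T=Y_1Y_1^T\otimes Y_2Y_2^T$$

are Kronecker products of norm $\|\Sigma_1\|_F\|\Sigma_2\|_F$. The first is optimal, so the left side of (1) is non-negative. By (3), $X=Y$.

Thus $B\otimes C=X_1X_1^T\otimes X_2X_2^T$. A nonzero Kronecker product determines its factors up to reciprocal scalars, so it suffices to treat $B=X_1X_1^T$ and $C=X_2X_2^T$, which are symmetric. For $y\ne0$, the derivative of $\phi_A(B+t\,yy^T,C)$ vanishes at $t=0$. This says that

$$(y^TBy)\,\|C\|_F^2=\langle A,\,yy^T\otimes C\rangle. \tag{4}$$

The right side is positive by (3) with $W=y\otimes X_2$. Hence $B$ is positive definite. Exchanging the roles of the factors shows the same for $C$. $\square$

Equation (4) is the normal equation that Van Loan and Pitsianis use in their Theorem 5.7, where one factor is held fixed.

Since Theorem 3.4 covers every optimal pair, uniqueness follows by an argument like the one Lieb (1989) uses for ground states.

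**Corollary 3.5** *If $A$ is symmetric positive definite, then $\sigma_1^2$ is a simple eigenvalue of $\tilde A^T\tilde A$, and all optimal pairs have the same product $B\otimes C$.*

**Proof.** By Theorems 2.1(c) and 3.4, every nonzero member of $\mathcal S$ is definite and so has nonzero trace. The trace is therefore injective on $\mathcal S$, and $\dim\mathcal S=1$. The matrix $\mathcal R(B\otimes C)=\tilde Acc^T/\|c\|_2^2$ does not depend on the scaling of $c$. $\square$

If $A$ is only symmetric positive semidefinite, then the left side of (1) is still non-negative and the right side is non-positive. Both vanish, so $XX^T$ is optimal and *some* optimal pair is semidefinite. Other optimal pairs need not even be symmetric. For example,

$$A=\begin{bmatrix}1&0&0&1\\0&0&0&0\\0&0&0&0\\1&0&0&1\end{bmatrix}\quad\Rightarrow\quad\mathcal R(A)=I_4,$$

and $(C,C)$ is optimal for every 2-by-2 matrix $C$ with $\|C\|_F=1$.

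### 3.5 More Than Two Factors

With three or more factors, rearrangement leads to a rank-1 tensor problem and the SVD solution of §2 is no longer available. The proof of Theorem 3.4 still applies.

**Theorem 3.6** *Let $n=n_1\cdots n_d$ and let $A\in\mathbb R^{n\times n}$ be symmetric positive definite. Among the products $B_1\otimes\cdots\otimes B_d$ with $B_i\in\mathbb R^{n_i\times n_i}$, at least one is nearest to $A$ in the Frobenius norm. Every nearest product can be written with all factors symmetric positive definite.*

**Proof.** In a convergent sequence of products, we may choose the $d$ factors of each term to have equal norms. The factors are then bounded and converge along a subsequence. So the set of products is closed and has a point $M$ nearest to $A$. We have $M\ne0$, because $tI$ is nearer to $A$ than $0$ is for small $t>0$.

Define $X_i$ and $Y_i$ from the SVD of the $i$th factor of $M$ as before. Put $X=X_1\otimes\cdots\otimes X_d$ and $Y=Y_1\otimes\cdots\otimes Y_d$. Again $M=XY^T$, $XX^T$, and $YY^T$ are admissible products of equal norm, so (1) and (3) give $X=Y$. Thus $M$ has the nonzero factors $B_i=X_iX_i^T$. Varying $B_1$ in the direction $yy^T$, with $y\ne0$, gives

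$$(y^TB_1y)\prod_{i=2}^d\|B_i\|_F^2=\langle A,\,yy^T\otimes B_2\otimes\cdots\otimes B_d\rangle>0,$$

by (3) with $W=y\otimes X_2\otimes\cdots\otimes X_d$. The other factors are treated in the same way. $\square$
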